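# Constant Fan-In Sub-Task Decompositions in Which Errors Do Not Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposing a task into simple sub-tasks makes it learnable, but the usual guarantee charges for length: the error of the final answer is bounded by the *sum* of the errors of the steps. We prove that, for a suitable decomposition, the sum can be replaced by the *average*, up to an arbitrarily small constant.

Fix $\gamma>0$. Consider any Boolean circuit of size $n$, with its input presented in a linear encoding that does not depend on the circuit's gates. We decompose it into $\mathrm{poly}(n)$ steps. Each step reads $O(1)$ input bits and earlier results, writes $O(\log^2 n)$ bits, and proposes an answer. In every possible sequence of results, all but a $\gamma$ fraction of the steps either break their own rule or propose the correct answer. The faulty steps may be adversarial, may lie anywhere, and may form the majority. Constants and exponents depend on $\gamma$.

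Consequently, for any autoregressive model, the error rate of the proposed answers exceeds the per-step error rate, measured on the model's own outputs, by at most $\gamma$. The circuit can also be learned in polynomial time from on-policy feedback on any fixed set of more than a $6\gamma$ fraction of the sub-tasks. The main tool is a constant-query proof of a partial computation that can be repaired and extended with a constant number of queries per symbol.

## 1 Introduction

Language models solve multi-step problems by writing intermediate results. Wies, Levine and Shashua (2023) gave a theoretical basis for this practice. Every polynomial-time function splits into polynomially many sub-tasks that each depend on $O(1)$ earlier results, and supervision on these sub-tasks makes the function learnable.

Their passage from sub-tasks to the whole task is a union bound (their Lemma 1). With $T$ steps, it requires a per-step error well below $1/T$. This loss is real for their decompositions, since one wrong node in a parity tree flips the answer. The same calculation underlies a common objection to step-by-step reasoning: a model with a fixed per-step error rate should fail on all sufficiently long problems (Dziri et al., 2023).

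We ask whether the loss is inherent in decomposing a computation into local steps. The obvious remedies do not remove it when errors are correlated. Repeating the computation and voting fails against a model that errs at the same place in each repetition. Adding checks fails if the errors fall on the checks. Layered fault-tolerant circuits fail if the errors cover one layer, which is a vanishing fraction of a deep computation.

We show that the loss can nevertheless be removed.

**Theorem 1 (Informal).** *Fix $\gamma>0$. Every circuit of size $n$ has a decomposition into $\mathrm{poly}(n)$ sub-tasks over a fixed linear encoding of its input. Each sub-task reads $O(1)$ input bits and earlier results, and writes $O(\log^2 n)$ bits that include a proposed answer. For every input and every sequence of results:*

- *If an $\epsilon$ fraction of the steps break their rule, then at most an $\epsilon+\gamma$ fraction of the proposed answers are wrong. In particular, the majority answer is correct whenever $\epsilon<1/2-\gamma$.*
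- *If even a $3\gamma$ fraction of the steps follow their rule, then at least two thirds of those steps propose the correct answer.*

A step follows its rule when it is computed correctly from whatever precedes it. It is not told which earlier steps are faulty.

Our contributions are the following:

1. We replace the factor $T$ in the union bound by the factor $1$, at an additive cost $\gamma$, while keeping polynomial length and constant fan-in.
2. We construct constant-query proofs of partial computations that are unique, locally repairable and locally extendable.
3. We show that feedback on an arbitrary small constant fraction of these sub-tasks suffices for efficient learning, even if an adversary writes all other results.

Section 3 defines the setting. Section 4 constructs the proofs of partial computations, and Section 5 uses them to make progress when most steps fail. Section 6 proves the main theorem and its consequences.

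## 2 Related Work

**Learning with intermediate supervision.** Malach (2024) and Joshi et al. (2025) extended the universality result of Wies et al. (2023) to other predictor classes. Hanneke, Mehalel and Moran (2026) obtain sample bounds independent of the generation length in the realizable setting. These works show how to make faulty steps rare, whereas we study sequences in which they stay frequent. We measure errors on the model's own trajectory, as in interactive imitation learning (Ross et al., 2011).

**Fault-tolerant computation.** Von Neumann (1956) treated independent random faults. Gál and Szegedy (1995) and Spielman (1996) studied worst-case faults with a budget for each layer. The recent adversarial schemes of Breuckmann, Golowich and Vazirani (2026) and Anshu et al. (2026) also work per time step. So does arXiv:2612.29299, which reaches a constant fraction per step. Anshu, Breuckmann and Nguyen (2024) point out that, in a layered circuit, a total budget above the reciprocal of the depth can erase a layer.

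Total budgets have been handled in other models. Dachman-Soled and Kalai (2012) use probabilistically checkable proofs (PCPs) to detect tampering and then shut the circuit down. The PCP theorem for PPAD (OpenAI, 2026) lets a small constant fraction of gates fail anywhere, but its circuits have cycles and are not evaluated in order. We know of no earlier acyclic construction with constant fan-in and polylogarithmic-size values that completes arbitrary computations under a constant total fault fraction.

**Tools.** Updatable PCPs appear in Rubinstein (2016) and Naor, Paneth and Rothblum (2019). Our code is that of Dinur et al. (2022), also found by Panteleev and Kalachev (2022), instantiated on a group with a large center. Handling products through tensor codes follows Meir (2013). The direct product decoder is in the style of Impagliazzo et al. (2010), and the graph is a variant of Schnitger's (1983) depth-robust graphs. Our way of tracking progress resembles the tree-based max registers of Aspnes, Attiya and Censor-Hillel (2012).

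## 3 The Analyzed Sequence-to-Sequence Setting

Let $f:\{0,1\}^d\to\{0,1\}$ be computed by a circuit with $s$ NAND gates, and put $n=d+s$. A **decomposition** of length $T$ and fan-in $q$ consists of:

- a binary prompt $E(x)$;
- an alphabet $\Sigma$ of results, each containing an answer field $\mathrm{ans}\in\{0,1,\bot\}$;
- rules $g_1,\dots,g_T$ with values in $\Sigma$, where $g_t$ reads at most $q$ fixed positions among the prompt bits and the first $t-1$ results.

Given $x$ and any $z\in\Sigma^T$, step $t$ is **valid** if $z_t=g_t(E(x),z_{<t})$. Define

$$
\mathrm{err}_{\rm step}(x,z)=\frac{|\{t: t\text{ is not valid}\}|}{T},\qquad
\mathrm{err}_{\rm ans}(x,z)=\frac{|\{t:\mathrm{ans}(z_t)\ne f(x)\}|}{T}.
$$

Our goal is the inequality

$$
\mathrm{err}_{\rm ans}(x,z)\le \mathrm{err}_{\rm step}(x,z)+\gamma\qquad\text{for all }x,z. \tag{1}
$$

Two features of this setting are necessary.

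*The input must be encoded.* Suppose that $E(x)=x$ and $f$ is parity. Some input bit is read by at most $qT/d$ rules. Flip that bit and take the faultless sequence for the new input. Relative to the old input, it has step error at most $q/d$ and, by (1), answer error at least $1-\gamma$. Hence $q\ge(1-2\gamma)d$.

*Errors must be measured on the generated prefix.* A predictor can err at step 1, obey the later rules on faultless prefixes, and give wrong answers on all other prefixes. Its teacher-forced error is $1/T$, yet it never generates a correct answer.

Below, distances between tables are relative Hamming distances. A procedure is **local** if it makes $O(1)$ randomized nonadaptive queries. It is **smooth** if it reads each coordinate of a table indexed by $\Omega$ with probability $O(1/|\Omega|)$. If the procedure takes an argument $\omega\in\Omega$, this probability includes a uniform choice of $\omega$.

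## 4 Locally Verifiable and Extendable Partial Computations

We need codes that can be both tested and repaired locally. Call a family of $\mathbb F_2$-linear codes $C$ **sturdy** if, for some constant $\delta>0$:

1. Its distance is at least $\delta$.
2. It has a smooth local test that rejects every word $w$ with probability at least $\delta\cdot\mathrm{dist}(w,C)$. The test rejects exactly when the symbols it reads match no codeword.
3. For every constant $\eta>0$ it has a local corrector. Given $w$ within distance $\delta$ of $c\in C$ and a uniform coordinate $\omega$, the corrector returns $c(\omega)$ except with probability $\eta$.

**Lemma 1.** *For every odd $m\ge3$ there is a sturdy binary code $C$ of length $m^{O(1)}$ that is preserved by a coordinate permutation $X$ with $X^m=1$. Moreover, there is $c\in C$ such that $a\mapsto a\cdot c$ is injective on $\mathcal A=\mathbb F_2[X]/(X^m-1)$.*

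*Proof outline.* We build the code of Dinur et al. (2022) on an expanding group with a central element of order $m$. Multiplication by that element is $X$. Appendix A gives the full proof.

**Lemma 2.** *Repetition codes are sturdy, and so is the tensor product of two sturdy binary codes. If a sturdy binary code $C$ is preserved by a coordinate permutation $R$ with $R^m=1$, then the cocycle code*

$$
\mathcal Z(C,R)=\{(W_j)_{j\in\mathbb Z_m}\in C^m:\ W_{i+j}=W_i+R^iW_j\ \text{ for all } i,j\}
$$

*is sturdy.*

The proof is in Appendix B. These codes let us represent a computation by a sequence of tables, each of which can be checked without the earlier ones.

**Theorem 2.** *For every circuit there are a set $\Omega$ with $n\le|\Omega|\le\mathrm{poly}(n)$, a number $L=2^{h+1}-1\le\mathrm{poly}(n)$, and tables $\Pi_1,\dots,\Pi_L\in\Lambda^\Omega$ depending on $x$, where $|\Lambda|=O(1)$. There is also a linear encoding $E$ of polynomial length that depends only on $d$ and $s$. For an absolute constant $\delta>0$, the following hold.*

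- **Start.** *Each symbol of $\Pi_1$ is a function of $O(1)$ bits of $E(x)$.*
- **Test.** *Given $\ell$ and any $w\in\Lambda^\Omega$, a local test rejects with probability between $\delta\cdot\mathrm{dist}(w,\Pi_\ell)$ and $\mathrm{dist}(w,\Pi_\ell)/\delta$.*
- **Use.** *For every constant $\eta>0$ there is a local procedure that takes $\ell$, a word $w$ within distance $\delta$ of $\Pi_\ell$, and a uniform $\omega\in\Omega$. Except with probability $\eta$, it returns $\Pi_\ell(\omega)$, together with $\Pi_{\ell+1}(\omega)$ if $\ell<L$ and $f(x)$ if $\ell=L$.*

*The procedures query $w$ and $E(x)$, and their query distributions do not depend on $\ell$ or $x$.*

*Proof outline.* We evaluate the circuit with a constant number of registers in $\mathcal A$, using only addition, multiplication by $X$, and zero tests. All three operations are local on codewords. A constant number of polynomial equations determine the registers at each time. We attach unique certificates for these equations. The certificates are linear in tensor products of registers and commute with $X$, so they too can be updated locally. Appendix C gives the full proof.

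The independence from $\ell$ is essential. Faults can delay the computation arbitrarily, so the same wires must serve whichever stage has been reached.

## 5 Making Progress When Most Sub-Tasks Fail

We arrange the steps in layers. Each layer reads a constant number of earlier layers, verifies what it finds there, and advances the computation.

### 5.1 Reading and Connecting Layers

A layer must be useful even if only a small fraction of it is correct. For a constant $k$, let $P=\Omega^k$ and

$$
\Phi_\ell(\omega_1,\dots,\omega_k)=(\Pi_\ell(\omega_1),\dots,\Pi_\ell(\omega_k)).
$$

**Lemma 3.** *For all constants $\theta,\beta\in(0,1)$ there are a constant $k$ and deterministic procedures $\mathrm{Probe}_p(\ell,V)$, for $p\in P$. Each reads $O(1)$ fixed bits of $E(x)$ and $O(1)$ fixed entries of a table $V:P\to\Lambda^k\cup\{\bot\}$. For every $x$, $\ell$ and $V$, let $\sigma$ be the fraction of entries on which $V$ agrees with $\Phi_\ell$. Then all but a $\beta$ fraction of $p$ satisfy the following.*

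1. *The probe returns either $\bot$ or correct data, namely $\Phi_\ell(p)$ together with $\Phi_{\ell+1}(p)$ if $\ell<L$ and $f(x)$ if $\ell=L$. It returns data if $\sigma\ge\theta$.*
2. *The probe also sets a flag, which is raised if $\sigma\ge2\theta$ and is not raised if $\sigma<\theta$.*

*In addition, there are multisets $\mathcal S_p\subseteq P$ of constant size such that, for every subset of $P$, all but a $\beta$ fraction of the $\mathcal S_p$ estimate its density within $\theta/10$.*

*Proof outline.* Direct product decoding gives a constant-size list of words, one of which is close to $\Pi_\ell$ when $\sigma\ge\theta$. The test of Theorem 2 identifies such a word. A union bound over all tables fixes the randomness. Appendix D gives the full proof.

Entire layers may be faulty, so we connect the layers by a graph that keeps long paths after deletions.

**Lemma 4.** *For every $\alpha\in(0,1)$ there is $\Delta$ with the following property. For every $L'\ge2$ there is a directed acyclic graph with $D\le (L')^{O_\alpha(1)}$ vertices and in-degree at most $\Delta$, in which every set of at least $\alpha D$ vertices contains a path on $L'$ vertices.*

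The proof is in Appendix E.

### 5.2 The Sub-Task Rules

It is tempting to let each step extend the most advanced table that it can verify. This fails. A faulty layer can offer advanced tables of borderline quality, so that different steps choose different tables and none survives. We prevent this by carrying $O(\log n)$ checkpoints.

Identify $1,\dots,L$ with the binary strings of length at most $h$ in lexicographic order, which is the preorder of a binary tree. Write $v^-$ for the string before $v$. The **channel** of a nonempty string is the pair consisting of its length and its last bit. The empty string has its own channel.

If $v$ ends in $0$, then $v^-$ is its parent. If $v$ ends in $1$, then $v^-$ has length $h$. Thus, as $v$ ranges over one channel, $v$ and $v^-$ lie in at most three channels.

Take the graph of Lemma 4 with $L'=L+1$, and call its vertices layers. There is one step $(u,p)$ for each layer $u$ and each $p\in P$, listed in topological order. Its result consists of an answer and one word per channel. A word is either blank or a pair made of a **label**, which is a string of that channel, and a value in $\Lambda^k$. A result therefore has $O(\log^2n)$ bits.

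Let $V_{u,v}(p)$ be the value in the channel of $v$ at step $(u,p)$ if the label there is $v$, and $\bot$ otherwise. At step $(u,p)$, the **probes for $v$** are

$$
\mathrm{Probe}_p(v,V_{u',v})\quad\text{and}\quad\mathrm{Probe}_p(v^-,V_{u',v^-}),\qquad u'\text{ a predecessor of }u.
$$

Either kind can supply $\Phi_v(p)$.

The rule of step $(u,p)$ writes $\Phi_1(p)$, computed from the prompt, in the channel of the empty string. It fills each other channel as follows.

1. **Candidates.** A string $v$ of this channel is a candidate if, in some predecessor, $v$ or $v^-$ appears as a label on at least a $\theta/2$ fraction of $\mathcal S_p$.
2. **Comparisons.** Let $v<v'$ be candidates with longest common prefix $y$. Then $v'$ beats $v$ if some probe for the string $y1$ raises its flag. Otherwise $v$ beats $v'$.
3. **Output.** If a candidate beats all others and one of its probes returns data, write that candidate with the first returned value. Otherwise write a blank.

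Finally, the step runs $\mathrm{Probe}_p(L,V_{u',L})$ on each predecessor $u'$. Its answer is the first one returned, or $\bot$ if there is none.

The step reads $O(1)$ results and prompt bits at fixed positions. Which channels it inspects within those results depends on the labels.

### 5.3 Progress

Fix any $x$ and $z$. Let $\sigma_u(v)$ be the agreement of $V_{u,v}$ with $\Phi_v$. A layer $u$ **holds** $v$ if $\sigma_u(v')\ge2\theta$ for every prefix $v'$ of $v$, including $v$ itself. A layer is **alive** if at least a $3\theta$ fraction of its steps are valid. Every alive layer holds the empty string.

**Lemma 5.** *Let $\beta$ be sufficiently small in terms of $\theta$ and $\Delta$. If $u$ is alive and one of its predecessors holds $\ell$, then $u$ holds some $\ell^*\ge\min(\ell+1,L)$.*

*Proof.* For a nonempty string $v$, let $a(v)$ be the maximum of $\sigma_{u'}(v)$ and $\sigma_{u'}(v^-)$ over the predecessors $u'$. Put $e=\min(\ell+1,L)$. Every proper prefix of $e$ is a prefix of $\ell$. Hence $a(v)\ge2\theta$ for every nonempty prefix $v$ of $e$.

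Consider the strings $y$ such that $y0$ is a prefix of $e$ and $a(y1)\ge\theta$. If there is one, take the shortest and set $\ell^*=y1$. Otherwise set $\ell^*=e$. Then $\ell^*\ge e$, and every proper prefix of $\ell^*$ is a prefix of $e$. Fix a nonempty prefix $v$ of $\ell^*$, so that $a(v)\ge\theta$. We must show that $\sigma_u(v)\ge2\theta$.

We first confine the candidates to a small set that does not depend on $p$. In each of the at most $3\Delta$ relevant predecessor channels, call a label heavy if its frequency is at least $\theta/10$. Group the other labels into $O(1/\theta)$ bins, each of total frequency below $\theta/5$. For all but an $O(\Delta\beta/\theta)$ fraction of $p$, the sample $\mathcal S_p$ estimates every heavy label and every bin within $\theta/10$. For these $p$, the string $v$ is a candidate, and every candidate arises from a heavy label. All candidates therefore lie in a fixed set of size at most $30\Delta/\theta$.

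The probes for $v$, and for its comparisons with this set, concern $O(\Delta^2/\theta)$ fixed pairs of a level and a table. Discard every $p$ at which one of them violates the guarantees of Lemma 3. In total we have discarded an $O(\Delta^2\beta/\theta)$ fraction of $P$, which is at most $\theta$ for small $\beta$.

Take a remaining $p$ and another candidate $v'$, and let $y$ be the longest common prefix of $v$ and $v'$. The two strings have the same length and last bit, so $|y|+1<|v|\le|\ell^*|$. There are two cases.

- If $v>v'$, then $y1$ is a proper prefix of $\ell^*$. So $a(y1)\ge2\theta$, a flag is raised, and $v$ wins.
- If $v<v'$, then $y0$ is a proper prefix of $\ell^*$. The choice of $\ell^*$ gives $a(y1)<\theta$. No flag is raised, and $v$ wins.

Since $a(v)\ge\theta$, some probe for $v$ returns data, and all returned data are correct. The rule therefore writes $(v,\Phi_v(p))$. At least a $3\theta-\theta$ fraction of the steps of $u$ are valid and not discarded, which proves the claim. ∎

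## 6 Universality of Decompositions Without Compounding Errors

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $q$ such that the following holds. Every circuit with $d$ inputs and $s$ gates has a decomposition of fan-in $q$ and length $T\le n^{O_\gamma(1)}$, whose results have $O_\gamma(\log^2n)$ bits. Its prompt is a linear encoding of polynomial length that depends only on $d$ and $s$. For every $x\in\{0,1\}^d$ and every $z\in\Sigma^T$,*

$$
|\{t:\ t\text{ is valid and }\mathrm{ans}(z_t)\ne f(x)\}|\le\gamma T .
$$

*In particular, (1) holds.*

*Proof.* Use the construction of Section 5 with $\theta=\gamma/9$ and $\alpha=\gamma/3$. This determines $\Delta$. Choose $\beta\le\gamma/(3\Delta)$ small enough for Lemma 5. Then $T=D|\Omega|^k$ is polynomial in $n$. We count the valid steps with wrong answers in three groups of layers.

The layers that are not alive contain at most $3\theta T=\gamma T/3$ valid steps.

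Next consider the alive layers none of whose predecessors holds $L$. By Lemma 5, the $i$-th layer on a path of alive layers holds a level at least $\min(i,L)$. So this group contains no path on $L+1$ vertices. By Lemma 4, it has fewer than $\alpha D$ layers and thus fewer than $\gamma T/3$ steps.

Every other layer has a predecessor that holds $L$. For all but a $\Delta\beta\le\gamma/3$ fraction of $p$, that predecessor's answer probe returns $f(x)$, and no answer probe returns the wrong bit. Valid steps at these $p$ answer correctly. Summing the three bounds completes the proof. ∎

The following corollary is the formal version of Theorem 1.

**Corollary 1.** *For the decomposition of Theorem 3:*

1. *Every autoregressive model, deterministic or randomized, satisfies*

$$
\mathbb E\,[\mathrm{err}_{\rm ans}]\le\frac1T\sum_{t=1}^T\Pr\big[z_t\ne g_t(E(x),z_{<t})\big]+\gamma,
$$

   *where $z$ is generated by the model and $x$ has any distribution.*

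2. *If $\mathrm{err}_{\rm step}<1/2-\gamma$, a strict majority of the answers equal $f(x)$.*
3. *If $\mathrm{err}_{\rm step}\le1-3\gamma$, at least two thirds of the valid steps answer $f(x)$. A reader who knows the rules recovers $f(x)$ with probability $0.99$ by checking $O(1/\gamma)$ random steps.*

*Proof.* The first two items follow from (1). For the third, at most $\gamma T$ of at least $3\gamma T$ valid steps answer wrongly. The reader takes the majority over the sampled steps that are valid. ∎

The threshold $1/2$ in item 2 is optimal for any decomposition, since invalid steps can all give the wrong answer.

Wies et al. (2023) also ask what happens when sub-task supervision is limited. Consider the following protocol for a fixed set $S\subseteq[T]$ of supervised sub-tasks. In each round, an adversary chooses $x$ and the sequence is generated in order. The learner proposes the results at positions in $S$. The adversary writes all other results and may overwrite up to $|S|/3$ of the proposals. The prediction is the majority answer over $S$. Afterwards, the learner is shown $g_t(E(x),z_{<t})$ for each $t\in S$.

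**Corollary 2.** *For fixed $\gamma$ and every $S$ with $|S|>6\gamma T$, a learner that does not know the circuit runs in polynomial time per round and predicts incorrectly in at most $\mathrm{poly}(n)$ rounds.*

*Proof.* Regard channel contents and prompt bits as variables, each with polynomially many values. Every output bit of a rule is a constant-depth decision tree in these variables, because it inspects $O(1)$ labels and then runs $O(1)$ probes. It is therefore a disjunction of terms that each fix $O(1)$ variables. There are polynomially many possible terms.

For each supervised output bit, run the elimination algorithm of Valiant (1984). It starts with all terms, predicts their disjunction, and deletes the satisfied terms after each false positive. It never deletes a target term, so it makes polynomially many mistakes in total.

In a round with no such mistake, every step of $S$ that was not overwritten is valid. At most $|S|/3+\gamma T<|S|/2$ of the answers in $S$ are then wrong. ∎

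The encoding $E$ is efficiently computable without the circuit, so it does not by itself make end-to-end learning easier.

## 7 Discussion

Whether errors compound depends on how a task is decomposed. With polynomially many steps of constant fan-in, the per-step accuracy needed for a correct answer can be made independent of the length of the computation. No independence assumption on the errors is needed, and no step has to be protected from them.

**Limitations.** The polynomial overhead is very large, and its exponent depends on $\gamma$. The decomposition is engineered, and we make no claim about naturally occurring chains of thought. The prompt is encoded and assumed to be intact. Corollary 2 uses on-policy feedback and a combinatorial learner, so it is not a guarantee for gradient descent with teacher forcing. Finally, each result has $O(\log^2n)$ bits. We do not know whether a constant fault fraction can be tolerated when both the fan-in and the alphabet are constant.

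## A A Sturdy Code With a Large Cyclic Symmetry

This appendix proves Lemma 1. We use two published facts.

**Fact 1** (Dinur, Sudan and Wigderson, 2006; in this form, Dinur et al., 2022). *There are $\delta_0,K_0>0$ and binary linear codes $C_0$ of arbitrarily large length, rate at least $0.9$ and distance at least $\delta_0$, with the following property. Let $U$ be a square matrix with rows in $C_0$, and $U'$ one with columns in $C_0$. Then there is $W\in C_0\otimes C_0$ for which the fraction of rows where $W\neq U$, plus the fraction of columns where $W\ne U'$, is at most $K_0\,\mathrm{dist}(U,U')$.*

**Fact 2** (see Bekka, de la Harpe and Valette, 2008). *The group $\mathrm{SL}_3(\mathbb Z)\ltimes\mathbb Z^3$ has property (T). Thus it has a finite generating set such that, in any unitary representation, a vector moved by at most $\epsilon$ by each generator is within $O(\epsilon)$ of an invariant vector.*

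**The group.** Let $G$ consist of the block matrices

$$
\begin{pmatrix}1&u&t\\0&S&v\\0&0&1\end{pmatrix},\qquad S\in\mathrm{SL}_3(\mathbb Z_m),\quad u^\top,v\in\mathbb Z_m^3,\quad t\in\mathbb Z_m .
$$

The element $\zeta$ with $S=I$, $u=0$, $v=0$ and $t=1$ is central of order $m$.

The subgroups $G_1=\{u=0,\,t=0\}$ and $G_2=\{v=0,\,t=0\}$ are quotients of $\mathrm{SL}_3(\mathbb Z)\ltimes\mathbb Z^3$. Every element of $G$ is $g_1g_2\zeta^t$ with $g_i\in G_i$, and $\zeta^t$ is a commutator of elements of $G_1$ and $G_2$. So every element is a product of at most six elements of $G_1\cup G_2$.

Use the images of the generators from Fact 2 in both subgroups. A vector moved by at most $\epsilon$ by these generators is moved by $O(\epsilon)$ by all of $G$. A unit mean-zero function on $G$ has average translate zero, so some element moves it by at least $1$. Hence the generators have a spectral gap independent of $m$.

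Put $\lambda=\min(\delta_0^2/6,\,1/(4K_0))$. Take a constant power of the lazy symmetric walk, repeat its multiset of steps, and pad with identities. This gives a symmetric multiset $A$ whose constant size $\Delta_0$ is a length from Fact 1. Averaging over left or right multiplication by $A$ has norm at most $\lambda$ on mean-zero functions.

**The code.** The coordinates are the *squares* $(g,a,b)\in G\times A\times A$. The four corners of a square are the *vertices*

$$
(g,00),\quad(ag,10),\quad(gb,01),\quad(agb,11).
$$

A vertex lies in one square for each pair $(a,b)$, so its view of a word is a $\Delta_0\times\Delta_0$ matrix. Vertices $(g,0j)$ and $(ag,1j)$ are *row neighbors* and share row $a$. Vertices $(g,i0)$ and $(gb,i1)$ are *column neighbors* and share column $b$. The code $C$ consists of the words all of whose views lie in $C_0\otimes C_0$.

**Symmetry.** Let $X$ send $(g,a,b)$ to $(\zeta g,a,b)$. It generates a free action of $\mathbb Z_m$ on squares and on vertices, and it respects the coordinates within views. So $C$ is the kernel of an $\mathcal A$-linear map between free $\mathcal A$-modules. The ratio of constraints to coordinates is at most $4(1-0.9^2)<1$.

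Since $m$ is odd, $\mathcal A$ is a product of fields. Counting dimensions over each field gives $eC\ne0$ for every primitive idempotent $e$. Let $c$ be the sum of one nonzero vector from each $eC$. Then $a\mapsto a\cdot c$ is injective.

**Correction and distance.** Following Zémor (2001), alternately decode all views of type $00$ and all views of type $11$. The squares form a bipartite graph between these two types, with normalized second singular value at most $\lambda$. A view is decoded correctly if less than a $\delta_0^2/2$ fraction of it is wrong.

Suppose the initial error is at most $\delta_0^4/8$. Let $\sigma_i$ be the fraction of views decoded incorrectly in round $i$. By Markov's inequality, $\sigma_1\le\delta_0^2/4$. After round $i$, every error lies in one of these views. For a random vertex on the other side, the fraction of its squares in these views has mean $\sigma_i$ and variance at most $\lambda^2\sigma_i$. Chebyshev's inequality gives

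$$
\sigma_{i+1}\le 16\lambda^2\sigma_i/\delta_0^4\le\sigma_i/2 .
$$

A constant number of rounds is therefore a local corrector. Enough rounds remove all errors and leave codewords unchanged, so the distance exceeds $\delta_0^4/8$.

**Testing.** The test reads the view of a random vertex. Let $\rho$ be the fraction of views of $w$ outside $C_0\otimes C_0$.

Give each vertex $\nu$ an opinion $W_\nu\in C_0\otimes C_0$, equal to its view when possible. Two neighbors have a *dispute* if their opinions differ on their shared line. Initially there are $O(\rho|G|)$ disputes. Change one opinion at a time for as long as this lowers the number of disputes. This changes $O(\rho|G|)$ opinions. If no dispute remains, the opinions define a codeword within $O(\rho)$ of $w$.

Otherwise, let $r(\nu)$ be the number of disputes at $\nu$ divided by $\Delta_0$. Form $U$ from the rows proposed by the row neighbors of $\nu$, and $U'$ from the columns proposed by its column neighbors. Minimality and Fact 1 give $r(\nu)\le K_0\,\mathrm{dist}(U,U')$.

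If $U$ and $U'$ differ on a square, then its fourth corner has a dispute with one of the two neighbors of $\nu$ in that square. Hence, pointwise,

$$
0\le r\le K_0\,(M_{\rm row}\,r+M_{\rm col}\,r),
$$

where $M_{\rm row}$ and $M_{\rm col}$ average over the two kinds of neighbors. Split $r$ on each vertex type into its mean and its mean-zero part. Taking Euclidean norms and applying Cauchy–Schwarz to the means yields

$$
\|r\|\le2K_0\Big(\lambda+\sqrt{|\mathrm{supp}\,r|/|G|}\Big)\|r\| .
$$

As $r\ne0$ and $\lambda\le1/(4K_0)$, we get $|\mathrm{supp}\,r|=\Omega(|G|)$, and so $\rho=\Omega(1)$. In both cases $\mathrm{dist}(w,C)=O(\rho)$. ∎

## B Closure Properties

This appendix proves Lemma 2. A repetition code is tested by comparing two random symbols, and corrected by a sampled majority. For the other two codes, $\rho$ denotes the rejection probability. We may assume that $\rho$ is below a small constant, since otherwise the bound $\mathrm{dist}=O(\rho)$ is trivial.

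**Tensor products.** Distances multiply.

To correct a word with error at most $\delta^2/2$, apply the row corrector with failure probability $\eta'$, and then the column corrector. At most a $\delta/2$ fraction of the rows start with error above $\delta$. By Markov's inequality, after the first stage a random column has error at most $\delta$ except with probability $2\eta'/\delta$. The total failure probability can thus be made arbitrarily small.

The test applies the row test to a random row or the column test to a random column, with equal probability. Replace each row of $w$ by a nearest codeword. The result $w'$ is within $O(\rho)$ of $w$. By smoothness, the column test rejects $w'$ with probability $O(\rho)$.

A parity check applied to all columns of $w'$ yields a codeword of the row code. So a query set that rejects one column rejects at least a $\delta$ fraction of the columns. The query sets that reject some column therefore have total probability $O(\rho)$. It follows that *every* vector in the span of the columns is within $O(\rho)$ of the column code.

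On this span, the nearest-codeword map is linear, because three errors of weight $O(\rho)$ cannot sum to a nonzero codeword. Applying it to all columns preserves the linear relations among them, so the rows remain codewords. The result is a tensor codeword within $O(\rho)$ of $w$.

**Cocycles.** A nonzero cocycle has $W_1\neq0$, and $W_1=W_{1+j}+RW_j$ for every $j$. Averaging over $j$ shows that the distance is at least $\delta/2$.

Suppose $w$ is within $\delta/200$ of a cocycle $W$. For any $i$ and a random $j$, the word $w_{i+j}+R^iw_j$ is within $\delta$ of $W_i$ with probability at least $0.99$. To correct a symbol of $W_i$, apply the corrector of $C$ to this word for several independent $j$, and take the majority.

The test either tests a random slice $w_j$, or checks $w_{i+j}=w_i+R^iw_j$ for random $i,j$ at a random coordinate. Replace the slices by nearest codewords $W'_j$, at average distance $O(\rho)$. Since $C$ has constant distance, the cocycle identity for $W'$ fails for only an $O(\rho)$ fraction of the pairs $(i,j)$.

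Ben-Or et al. (2008) prove that a map between finite groups that violates the homomorphism identity on a fraction $\rho'<1/6$ of pairs is $O(\rho')$-close to a homomorphism. Apply this to $j\mapsto(W'_j,j)\in C\rtimes_R\mathbb Z_m$. The second component of the resulting homomorphism agrees with the identity on more than half of $\mathbb Z_m$, so it is the identity. The first component is then a cocycle within $O(\rho)$ of $w$. ∎

## C Construction of the Partial Computations

This appendix proves Theorem 2.

### C.1 A Register Machine

Let $m=2^l-1$, where $l$ is least with $m/l\ge n$. The polynomial $X^m-1$ is squarefree and its irreducible factors have degree at most $l$. So $\mathcal A$ contains distinct primitive idempotents $e_1,\dots,e_n$, and $e_ie_j=0$ for $i\ne j$. These serve as memory cells.

Write $\chi_1,\dots,\chi_n$ for the wire values. Thus $\chi_j=x_j$ for $j\le d$, and $\chi_j=1+\chi_{a(j)}\chi_{b(j)}$ for $j>d$, where $a(j),b(j)<j$. The output is $\chi_n$. For $j\le d$ put $a(j)=b(j)=j$.

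The machine has the following registers in $\mathcal A$:

- the fixed registers $1$, $\ I=1+\sum_{j=d+1}^ne_j$, and $U=\sum_{j\le d}x_je_j$;
- the registers $M,Z,Q_1,Q_2,Q_3,Y_1,Y_2,Y_3$, initially zero.

We call $1,I,M,Q_1,Q_2,Q_3$ **public**. Their values will depend on the time but not on $x$.

Phase $j$, for $j=1,\dots,n$, begins with $m$ transitions of Horner's rule:

$$
Q_i\leftarrow XQ_i+\tau_i,\qquad Y_1\leftarrow XY_1+\tau_1Z,\qquad Y_2\leftarrow XY_2+\tau_2Z,\qquad Y_3\leftarrow XY_3+\tau_3U .
$$

The bits $\tau_i$ are chosen so that these transitions end with $(Q_1,Q_2,Q_3)=(e_{a(j)},e_{b(j)},e_j)$. At that point $\chi_j$ is determined by which of $Y_1,Y_2,Y_3$ are zero. One more transition sets $Z\leftarrow Z+\chi_jQ_3$ and $M\leftarrow M+Q_3$, and clears all $Q_i$ and $Y_i$.

A last Horner phase builds $Q_1=e_n$, after which $f(x)=1$ exactly when $Y_1\ne0$. Pad with idle transitions so that the number of states is $L=2^{h+1}-1=O(nm)$.

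After $j$ completed phases, $M=\sum_{i\le j}e_i$ and $Z=\sum_{i\le j}\chi_ie_i$. Let

$$
\Gamma=\sum_{i=d+1}^n e_i\otimes e_{a(i)}\otimes e_{b(i)}\in\mathcal A^{\otimes3}.
$$

All tensor products are over $\mathbb F_2$. Every state satisfies

$$
Y_1=Q_1Z,\qquad Y_2=Q_2Z,\qquad Y_3=Q_3U,\qquad IZ=MU, \tag{2}
$$

$$
\Gamma\cdot\big(Z\otimes1\otimes1+M\otimes1\otimes1+M\otimes Z\otimes Z\big)=0. \tag{3}
$$

Given $U$ and the public registers, these equations determine the state. The last equation of (2) fixes every component of $Z$ that is not a gate cell. For a gate $i$, equation (3) gives

$$
e_i(Z+M)\otimes e_{a(i)}\otimes e_{b(i)}=e_iM\otimes e_{a(i)}Z\otimes e_{b(i)}Z,
$$

which fixes $e_iZ$ by induction on $i$. The rest of (2) fixes the $Y_i$.

### C.2 Certificates

Take $C$ and $c$ from Lemma 1, let $N$ be the length of $C$, and write $[a]=a\cdot c$. Extend this notation to tensor powers. Since $\mathcal A$ is semisimple, there is an $\mathcal A$-linear map $\varphi:C\to\mathcal A$ with $\varphi(c)=1$.

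For $\kappa\in\{1,3\}$ and $i\le\kappa$, let $R_i$ act on $C^{\otimes2\kappa}$ by $X$ on factor $i$ and by $X^{-1}$ on factor $\kappa+i$. Put $\mathcal N_i=\sum_{j=0}^{m-1}R_i^j$. Because $m$ is odd, $\mathcal N_i$ is a projection onto the vectors fixed by $R_i$.

The **certificate** $\Psi(F)$ of a tensor $F\in C^{\otimes2\kappa}$ consists of the tables

$$
F^{(0)}=F,\qquad F^{(i)}=\mathcal N_iF^{(i-1)},\qquad W^{(i)}_j=\big(1+R_i+\dots+R_i^{j-1}\big)\big(F^{(i-1)}+F^{(i)}\big),
$$

for $1\le i\le\kappa$ and $0\le j<m$. It has three properties.

**(a) It commutes with the updates.** The map $\Psi$ is linear and commutes with the action of $X$ on any factor.

**(b) It is unique.** Since $\mathcal N_i(F^{(i-1)}+F^{(i)})=0$, each $W^{(i)}$ is a cocycle for $R_i$. Also,

$$
R_iF^{(i)}=F^{(i)},\qquad W^{(i)}_{1+j}+R_iW^{(i)}_j=F^{(i-1)}+F^{(i)}\quad\text{for all } j. \tag{4}
$$

Conversely, tensor codewords and cocycles that satisfy (4) equal $\Psi(F^{(0)})$. Indeed, for a cocycle the left side of the second identity is $W_1^{(i)}$, and $\mathcal N_iW^{(i)}_1=W^{(i)}_0=0$. Applying $\mathcal N_i$ therefore gives $F^{(i)}=\mathcal N_iF^{(i-1)}$. The value $W_1^{(i)}$ then determines the cocycle.

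**(c) It certifies products.** For $a,b\in\mathcal A^{\otimes\kappa}$ and $F=[a]\otimes[b]$, the table $F^{(\kappa)}$ depends only on the product $ab$, and does so linearly. This follows from $\mathcal N_iR_i=\mathcal N_i$.

For the converse, define the linear map $\mu(u\otimes v)=\varphi^{\otimes\kappa}(u)\cdot v$, where $u,v\in C^{\otimes\kappa}$. Then $\mu R_i=\mu$. As $m$ is odd, $\mu(F^{(\kappa)})=\mu(F)$ for every $F\in C^{\otimes 2\kappa}$.

### C.3 The Tables and Their Procedures

The table $\Pi_\ell$ encodes the $\ell$-th state. It has the following components:

- $[a]$, for every register $a$;
- $\Psi([a]\otimes[b])$, for every public register $a$ and every register $b$;
- $\Psi([\Gamma]\otimes[a]\otimes[b]\otimes[b'])$, for all $a,b,b'\in\{1,M,Q_3,Z\}$.

Denote the table $F^{(\kappa)}$ of these certificates by $\langle a,b\rangle$ and $\langle a,b,b'\rangle$ respectively.

Tensor each component with a repetition code so that all are indexed by $\Omega=\mathbb Z_m\times[N]^6$, and stack them. There are $O(1)$ components. By Lemma 2, every $\Pi_\ell$ lies in one sturdy code $\mathcal C\subseteq\Lambda^\Omega$ with $|\Lambda|=O(1)$.

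The procedures may use any data that depend only on the circuit, the level and the queried positions. These are constants built into the rules.

**Start.** In the first state, the only components that depend on $x$ are $[U]$, $\Psi([1]\otimes[U])$ and $\Psi([I]\otimes[U])$. They are linear in $x$, and their definition involves only $d$ and $s$. We let $E(x)$ consist of these components.

**Test.** Run the test of $\mathcal C$. Also check each of the following identities at a random position:

1. The tables of the public registers equal their values at time $\ell$, and the table of $U$ equals the one in $E(x)$.
2. Each $F^{(0)}$ is the specified tensor product of register tables and, where applicable, $[\Gamma]$. Each certificate satisfies (4).
3. The matrix $\langle1,Z\rangle$ is symmetric.
4. $\langle1,Y_1\rangle=\langle Q_1,Z\rangle$, $\ \langle1,Y_2\rangle=\langle Q_2,Z\rangle$, $\ \langle1,Y_3\rangle=\langle Q_3,U\rangle$, and $\langle I,Z\rangle=\langle M,U\rangle$.
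5. $\langle Z,1,1\rangle+\langle M,1,1\rangle+\langle M,Z,Z\rangle=0$.

By (b), (c), (2) and (3), the table $\Pi_\ell$ always passes. The checks are smooth, which gives the upper bound on the rejection probability.

Suppose that a word of $\mathcal C$ satisfies all the identities. By item 2 and (b), its certificates are the true certificates of its register tables. Let $\tilde Z\in C$ be its table for $Z$. Transposition conjugates $R_1$ to $R_1^{-1}$, so item 3 says

$$
\mathcal N_1(c\otimes\tilde Z)=\mathcal N_1(\tilde Z\otimes c).
$$

Applying $\mu$ gives $\tilde Z=[\varphi(\tilde Z)]$, so $\tilde Z$ encodes an element of $\mathcal A$. Applying $\mu$ to items 4 and 5 shows that the $Y_i$ tables also encode elements of $\mathcal A$, and that (2) and (3) hold. By item 1 and Section C.1, the word is $\Pi_\ell$.

Every other word of $\mathcal C$ thus violates some identity. The two sides of that identity are distinct words of a code of constant distance, so the violation is found with constant probability.

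Now let an arbitrary word $w$ be rejected with probability $\rho$. It is within $O(\rho)$ of a word of $\mathcal C$, and by smoothness that word is rejected with probability $O(\rho)$. For $\rho$ below a small constant, that word must be $\Pi_\ell$. Hence $\mathrm{dist}(w,\Pi_\ell)=O(\rho)$.

**Use.** First assume exact access to $\Pi_\ell$. Since $C$ has constant distance, a constant number of random samples decide which $Y_i$ are zero, with arbitrarily small constant error. Together with $\ell$, this determines the next transition, or $f(x)$ if $\ell=L$.

Each transition replaces every register by a linear combination of registers with coefficients in $\{0,1,X\}$. Public registers are updated from public registers only. The set $\{1,M,Q_3,Z\}$ is likewise updated from itself only.

Expand the tensor products and use (a). Every component of $\Pi_{\ell+1}$ is then a sum of components of $\Pi_\ell$, with $X$ applied to some of their factors. Reading $\Pi_\ell$ at all $2^6$ corresponding shifts of $\omega$ therefore gives both $\Pi_\ell(\omega)$ and $\Pi_{\ell+1}(\omega)$. These positions do not depend on $\ell$, and each is uniform when $\omega$ is uniform.

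If we have access only to a nearby word $w$, we answer each of these queries with the corrector of $\mathcal C$. ∎

## D Probes

This appendix proves Lemma 3. Let $\delta$ be as in Theorem 2, and put $\xi=\delta^3/2$ and $k=\lceil512/(\xi\theta^3)\rceil$. In the decoding step, treat $\bot$ entries of $V$ as zero vectors.

**Candidate words.** Choose $i\le k$, a prefix $r\in\Omega^{i-1}$, a guess $y\in\Lambda^{i-1}$, and a constant-size list of suffixes in $\Omega^{k-i}$. These choices define a word $w\in\Lambda^\Omega$ as follows. Among the entries $V(r,\omega,\text{suffix})$ that begin with $y$, let $w(\omega)$ be the most frequent $i$-th symbol, with ties broken in a fixed way. Each symbol of $w$ costs $O(1)$ queries.

Suppose $\sigma\ge\theta$. We claim that for some $i$, a random $r$ and random suffixes, together with the correct $y$, give $\mathrm{dist}(w,\Pi_\ell)\le\xi$ with probability at least $\theta/8$.

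Take a uniform tuple $(\omega_1,\dots,\omega_k)$ and condition on its first $i$ coordinates. Let $a_i$ be the conditional probability that its entry in $V$ is entirely correct. Let $b_i$ be the conditional probability that the first wrong symbol of the entry is the $i$-th. The $a_i$ form a martingale in $[0,1]$, and the events defining the $b_i$ are disjoint. So some $i$ satisfies

$$
\mathbb E\big[b_i+(a_i-a_{i-1})^2\big]\le2/k .
$$

Also $\Pr[a_{i-1}\ge\theta/2]\ge\theta/2$. By Markov's inequality, with probability at least $\theta/4$ over $r$ we have both

$$
a_{i-1}\ge\theta/2\qquad\text{and}\qquad\mathbb E_{\omega_i}\big[b_i+(a_i-a_{i-1})^2\big]\le8/(k\theta).
$$

For such $r$, all but a fraction $128/(k\theta^3)\le\xi/4$ of the $\omega_i$ have $a_i>\theta/4$ and $b_i<\theta/16$. At each of these positions, a sufficiently long constant-size list of suffixes gives the right symbol except with probability $\xi/4$. The expected distance is at most $\xi/2$, and Markov's inequality proves the claim.

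**A randomized probe.** Fix a constant $\eta>0$. Generate candidate words for all $i$ and $y$, with enough independent choices of $r$ and of the suffixes. Apply the test of Theorem 2 repeatedly to each word.

Words within $\xi$ of $\Pi_\ell$ are rejected with probability at most $\delta^2/2$. Words farther than $\delta$ are rejected with probability at least $\delta^2$. Select the first word whose empirical rejection rate is below $3\delta^2/4$. If there is none, return $\bot$ and do not raise the flag.

Otherwise, apply the Use procedure to the selected word at the $k$ coordinates of $p$, and return the results. Recover $\Phi_\ell$ in the same way at a constant number of random tuples. Raise the flag if $V$ agrees with the recovered values on at least a $3\theta/2$ fraction of them.

We make the queries for all candidate words in advance, so they are nonadaptive and independent of $\ell$. With enough repetitions, for every $x,\ell,V$ the guarantees of Lemma 3 fail with probability at most $\eta$ over a uniform $p$ and the coins. Note that $k$ does not depend on $\eta$.

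**Fixing the coins.** Draw independent coins for each $p$. For fixed $x,\ell,V$, the failures at different $p$ are independent, and their expected number is at most $\eta|P|$. By the Chernoff bound, more than $\beta|P|$ failures occur with probability at most $(3\eta/\beta)^{\beta|P|}$.

The number of triples $(x,\ell,V)$ is

$$
2^dL\,(|\Lambda|^k+1)^{|P|}=2^{O(k|P|)}.
$$

For a sufficiently small constant $\eta$, one choice of coins therefore works for all triples.

The multisets $\mathcal S_p$ are obtained in the same way. A sufficiently large constant-size random sample misestimates a fixed density with probability at most $\eta$, and there are only $2^{|P|}$ subsets of $P$. ∎

## E The Graph of Layers

This appendix proves Lemma 4. Put

$$
\eta=\alpha/20,\qquad J=\lceil2\eta^{-2}\ln L'\rceil,\qquad D=\lceil\log_2L'\rceil\,2^J.
$$

Halve the interval $[D]$ recursively $J$ times. At each of the $J$ scales, each interval $I$ has a left half $I_0$ and a right half $I_1$.

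Every vertex $v$ performs $\Delta$ independent trials. In each trial it picks a uniform scale and considers the interval $I$ of that scale containing it. If $v\in I_1$, it adds an edge to itself from a uniform vertex of $I_0$. The resulting graph is acyclic and has in-degree at most $\Delta$.

Suppose that a set $S$ of density at least $\alpha$ contains no path on $L'$ vertices. Label each $v\in S$ by the number $\psi(v)$ of vertices on a longest path in $S$ ending at $v$, and put $\psi=0$ outside $S$. The labels are less than $L'$ and increase strictly along edges within $S$. We show that, with high probability, *every* labeling $\psi:[D]\to\{0,\dots,L'-1\}$ with support $S$ of density at least $\alpha$ fails to increase along some edge within $S$.

**The two halves look alike.** Fix such a labeling. Expectations below are over a uniform scale and a uniform interval $I$ of that scale. Let $\mathrm{TV}_I$ be the total variation distance between the label distributions on $I_0$ and $I_1$.

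The label of a uniform vertex has entropy at most $\ln L'$. By the chain rule, the mutual information between the label and the choice of half within $I$ has mean at most $(\ln L')/J$. By Pinsker's inequality, this mutual information is at least $\mathrm{TV}_I^2/2$. Hence $\mathbb E\,\mathrm{TV}_I\le\eta$.

Let $t_I$ be a median of the labels on $S\cap I$, or $0$ if this set is empty. Define

$$
A_I=\{u\in S\cap I_0:\psi(u)\ge t_I\},\qquad B_I=\{v\in S\cap I_1:\psi(v)\le t_I\}.
$$

Each of these sets has density at least $|S\cap I|/(2|I|)-\mathrm{TV}_I$ in its half. Any edge from $A_I$ to $B_I$ is of the kind we seek.

**Reducing the number of cases.** For each vertex, order the $J$ scales by the thresholds $t_I$ of its intervals, breaking ties by scale. The scales where its label is at least the threshold form an initial segment. Those where its label is at most the threshold form a final segment.

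Shorten both segments so that their lengths are multiples of $\lfloor\eta J\rfloor$, and give them length zero for vertices outside $S$. Let $A'_I\subseteq A_I$ and $B'_I\subseteq B_I$ be the sets defined by the shortened segments. Write $a_I$ and $b_I$ for their densities in the two halves.

Each vertex of $S$ loses at most $\eta J$ scales from each segment. So each of the two densities drops by at most $2\eta$ on average. Thus

$$
\mathbb E\min(a_I,b_I)\ge\alpha/2-5\eta=\alpha/4,\qquad\text{and hence}\qquad\mathbb E\,[a_Ib_I]\ge\alpha^2/16 .
$$

The family $(A'_I,B'_I)_I$ is determined by the thresholds and by two segment lengths per vertex. The number of such families is at most

$$
(L')^{2^J}(2/\eta+1)^{2D}=2^{O_\alpha(D)}.
$$

For a fixed family, the average probability that a trial produces an edge from some $A'_I$ to $B'_I$ is $\frac12\mathbb E[a_Ib_I]\ge\alpha^2/32$. So no trial does with probability at most $\exp(-\Delta D\alpha^2/32)$. For $\Delta$ large enough in terms of $\alpha$, a union bound over the families completes the proof. ∎
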